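# On the dependence of monolithic multigrid on the number of Runge–Kutta stages for the wave equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monolithic multigrid treats all stages of an implicit Runge–Kutta step together. For diffusion problems, its iteration counts are observed to be independent of the number $s$ of stages. We determine the dependence on $s$ for Gauss–Legendre time stepping of the linear wave equation. With $\kappa=\Delta t/h$, it is governed by
$$L=1+\min\{\kappa,\ s^2/\kappa\}.$$
On a uniform multilinear model problem in $d\ge2$ dimensions, geometric multigrid with translation-invariant local smoothers needs at least order $L$ sweeps, whatever coarse solver and Krylov method are used. For lowest-order elements on quasi-uniform meshes with full elliptic regularity, a monolithic two-grid preconditioner with an exact coarse solve, used in the normal equations, attains this bound. The worst case is thus of order $s$, at $\kappa=s$. There, linear V-cycle iterations with arbitrary local smoothers and grid transfers still need at least order $s^{(d-1)/(d+1)}$ cycles. On the other hand, we prove that the average difficulty of the characteristic stages is bounded. Given a uniformly convergent V-cycle for real time steps, a sequential sweep through these stages reaches accuracy $\varepsilon$ with $O(s\log(s/\varepsilon))$ single-stage cycles, uniformly in $h$ and $\Delta t$.

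## 1. Introduction

Gauss–Legendre Runge–Kutta methods are natural partners for finite element discretizations of wave problems. With $s$ stages they have order $2s$, conserve energy, and need no restriction on the time step [10]. The price is a linear system coupling all the stages. Their usefulness at high order depends on whether this system can be solved at a bounded cost per stage.

One group of solvers reuses single-stage preconditioners through a block approximation of the system. Such solvers are analyzed for parabolic problems in [18] and for wave problems in [3, 23]. Southworth *et al.* [25] treat one conjugate pair of eigenvalues $\mu,\bar\mu$ of the inverse Butcher matrix at a time, and bound the resulting condition number by $|\mu|/\operatorname{Re}\mu$. For parabolic problems with discontinuous Galerkin time stepping, Smears [24] obtains bounds independent of the order.

A second group applies multigrid directly to the coupled system, with smoothers that update all stages at a node or patch together [1, 8, 26]. Kirby [12] shows that the spectral radius of such a *monolithic* iteration is the largest spectral radius among $s$ single-stage iterations with complex time steps, called the *characteristic stages*. His experiments for the heat and eddy current equations give identical iteration counts for one to five stages, and his theorem is offered in [13] as the explanation of this behavior. He leaves open the convergence of the complex problems. He also notes that the characteristic basis is exponentially ill conditioned, though with no visible effect on the computations. Stage-coupled multigrid has since been applied to wave equations [14, 19]. We know of no result that determines how its convergence depends on $s$ in that setting.

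We show that the dependence is governed by $L=1+\min\{\kappa,s^2/\kappa\}$. Up to constants, this is the number of cells that a mesh-scale wave can cross within the stage system. On a model problem, geometric multigrid with translation-invariant local smoothers needs order $L$ sweeps. Under standard regularity assumptions, a monolithic two-grid preconditioner attains that count. Within this class, independence of $s$ is therefore possible exactly when $\Delta t\lesssim h$ or $\Delta t\gtrsim s^2h$. The worst case, $\Delta t=sh$, is the one in which the stages are spaced, on average, like the mesh. A weaker polynomial lower bound holds for all linear V-cycles with local components, including those with algebraic or wave-adapted grid transfers.

The worst characteristic stage does not predict these results. It can be solved with $O(s^{2/3})$ cycles, fewer than the coupled iteration needs. The average characteristic stage is easier still, since we prove that $\sum_j|\mu_j|/\operatorname{Re}\mu_j=O(s)$. Solving the stages one after another in a unitary basis consequently takes only $O(\log(s/\varepsilon))$ real V-cycles per stage.

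Several of our tools are borrowed. The rank-one perturbation argument in Section 3 is a finite-dimensional form of Clark's theory [2]. The zero-free region there uses the Green transform [11]. Preconditioning by a damped problem follows the shifted Laplacian idea [6]. The obstructions are related to known difficulties with the Helmholtz equation [7], including the high rank of its Green's function [5]. Normal equations and the singular value decomposition of the Butcher matrix are used in [24] and [16], respectively. The sequential solver is of the type proposed in [25], and our contribution to it is the bound on its total cost.

Section 2 describes the stage system, and Section 3 studies the Butcher matrix. We prove the lower bounds in Section 4 and give matching methods in Section 5. Section 6 treats the sequential solver, and Section 7 gives conclusions.

## 2. Problem setting

Let $m$ and $a$ be symmetric positive definite forms on a finite element space $V_h$, and consider
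$$m(u_{tt},v)+a(u,v)=F(t;v),\qquad v\in V_h .$$
Let $M$ be the matrix of $m$, and let $K$ be the matrix of $\Delta t^2a$. The time step is thus absorbed into $K$.

Let $A$ and $b$ be the Butcher matrix and weights of the $s$-stage Gauss–Legendre method. Applying it to the first-order system and eliminating the velocities gives the matrix $I\otimes M+A^2\otimes K$ for the displacement stages. We scale stage $i$ by $b_i^{1/2}$ and put
$$Z=\operatorname{diag}(b)^{1/2}A^{-1}\operatorname{diag}(b)^{-1/2}.$$
After multiplication by $Z^2\otimes I$, the system is
$$\mathrm Bu=f,\qquad \mathrm B=Z^2\otimes M+I\otimes K. \tag{2.1}$$
The eigenvalues $\mu_1,\dots,\mu_s$ of $Z$ have positive real parts [10], and the characteristic stages have matrices $\mu_j^2M+K$. The identity $b_iA_{ij}+b_jA_{ji}=b_ib_j$ implies
$$Z=iH+\tfrac12gg^*,\qquad H=H^*,\qquad g=Zb^{1/2}. \tag{2.2}$$

We write $|\cdot|$ for the Euclidean norm and $\|v\|_G^2=v^*Gv$. Errors are measured in one of two norms:
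$$\|u\|_K^2=u^*(I\otimes K)u,\qquad \|u\|_E^2=u^*(Z^*Z\otimes M+I\otimes K)u .$$
Up to a common factor, these are the quadrature averages over the step of the potential energy and the total energy of the error.

We put
$$L(\omega)=1+\min\{\omega,s^2/\omega\},\qquad \kappa=\Delta t/h,\qquad L=L(\kappa).$$
Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ never depend on $s$, $h$, $\Delta t$ or the tolerance $\varepsilon\in(0,\frac12]$.

We use two standard facts. The first is von Neumann's inequality for matrix-valued functions [20]. Suppose that $G+G^*\ge0$ and that $F$ is holomorphic both in the open right half plane and near the spectrum of $G$. Then
$$\|F(G)\|\le\sup_{\operatorname{Re}w>0}\|F(w)\|, \tag{2.3}$$
where $G$ is substituted into each entry of $F$. If $F$ is rational and bounded in the half plane, the supremum may be taken over the imaginary axis.

The second concerns a Hermitian positive definite system with a Hermitian positive definite preconditioner $N$. If the preconditioned spectrum lies in an interval with endpoint ratio $\varrho^2$, then $\lceil\varrho\log(2/\varepsilon)\rceil$ Chebyshev steps reduce the error by the factor $\varepsilon$ in the $N^{-1}$-norm.

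Some results assume a single-stage solver.

**Assumption V.** There is a fixed $\delta<1$ such that, for every real $t>0$, one symmetric V-cycle gives an operator $N_t$ with
$$(1-\delta)(tM+K)^{-1}\le N_t\le(tM+K)^{-1}.$$

This is the usual robustness of multigrid for reaction–diffusion problems [15, 21].

## 3. On the resolvent and spectrum of the Butcher matrix

### 3.1. The resolvent

Put $\sigma^2=4s(s+1)$ and define the even function
$$\tau(\omega)=2\operatorname{Re}\operatorname{tr}(Z-i\omega)^{-1}=\sum_{j=1}^s\frac{2\operatorname{Re}\mu_j}{|\mu_j-i\omega|^2},\qquad\omega\in\mathbb R .$$
Its integral over the real line is $2\pi s$.

**Lemma 3.1.** *For all real $\omega$,*
$$\frac{\sigma^2}{\sigma^2+2\omega^2}\le\tau(\omega)\le\min\Big\{1,\frac{\sigma^2}{\omega^2}\Big\}.$$

*Proof.* The polynomial $\det(I+zA)$ is the numerator of the diagonal Padé approximant to $e^z$ [10]. Hence $\theta(z)=\prod_j(z+\mu_j/2)$ is the reverse Bessel polynomial. Equivalently,
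$$\mathcal H(x)=x^{-s-1/2}e^{-ix}\theta(ix)$$
is a constant multiple of the Hankel function $H^{(2)}_{s+1/2}(x)$. For $x>0$, the formula in [4, §10.49(iv)] gives
$$x|\mathcal H(x)|^2=\Phi(x):=\sum_{k=0}^sc_kx^{-2k},\qquad c_k=4^{-k}\binom{2k}{k}\frac{(s+k)!}{(s-k)!}. \tag{3.1}$$

The product form of $\theta$ shows that $(\arg\mathcal H)'(x)=\tau(2x)-1$. By the Wronskian identity for Bessel's equation, $x|\mathcal H|^2(\arg\mathcal H)'$ is constant. Letting $x\to\infty$ shows that the constant is $-1$. Therefore
$$(\arg\mathcal H)'=-1/\Phi,\qquad\tau(2x)=1-1/\Phi(x). \tag{3.2}$$

We have $c_0=1$, $c_1=\sigma^2/8$ and $0<c_k\le(\sigma^2/4)^k$. Keeping two terms of $\Phi$ gives the lower bound. Positivity of $\Phi$ gives $\tau\le1$, and comparison with a geometric series gives $\tau(\omega)\le\sigma^2/\omega^2$ for $|\omega|>\sigma$. ∎

**Proposition 3.2.** *The eigenvalues of $H$ are the real numbers $t$ for which $\int_t^\infty\tau$ is an odd multiple of $\pi$. Moreover, $\|Z\|\le\sigma^2$, and for real $\omega$,*
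$$|(Z-i\omega)^{-1}g|^2=\tau(\omega),\qquad\|(Z-i\omega)^{-1}\|\le\min\Big\{1,\frac{\sigma^2}{\omega^2}+\frac1{|\omega|}\Big\}. \tag{3.3}$$

*Proof.* Let $G=iH_G+\frac12vv^*$, where $H_G$ is Hermitian and $G$ has no purely imaginary eigenvalue. The determinant is affine along a rank-one direction, so for real $t$,
$$\det(G-it)+\det(-G^*-it)=2\det(iH_G-it).$$
Thus $t$ is an eigenvalue of $H_G$ exactly when
$$\chi_G(t):=\frac{\det(G-it)}{\det(-G^*-it)}=-1 .$$

The function $\chi_Z$ has modulus one and tends to $1$ at infinity. Its argument has derivative $-\tau$. Hence $\chi_Z(t)=\exp(i\int_t^\infty\tau)$, which proves the first assertion. It follows that every eigenvalue $t$ of $H$ satisfies $\int_{|t|}^\infty\tau\ge\pi$, so $|t|\le\sigma^2/\pi$. Also
$$|g|^2=2\operatorname{tr}Z=\lim_{\omega\to\infty}\omega^2\tau(\omega)\le\sigma^2.$$
By (2.2), $\|Z\|\le(\frac1\pi+\frac12)\sigma^2\le\sigma^2$.

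Now take $G=(Z-i\omega)^{-1}$. Since $Z$ is real, we may assume $\omega\ge0$. We have $G+G^*=(Gg)(Gg)^*$, and taking traces gives the identity in (3.3).

For $t\ne0$, put $\omega'=\omega-1/t$. Then $G-it=-it(Z-i\omega')G$, so $\chi_G(t)=\chi_Z(\omega')/\chi_Z(\omega)$. A nonzero eigenvalue $t$ of $H_G$ therefore satisfies $|\int_{\omega'}^{\omega}\tau|\ge\pi$. Since $\tau\le1$, this gives $|t|\le1/\pi$.

Suppose that $\omega>0$. If $\omega'\le0$, then $|t|\le1/\omega$. If $\omega'>0$, Lemma 3.1 gives $\pi\omega\omega'\le\sigma^2/|t|$. Together with $\omega'\ge\omega-1/|t|$, this yields
$$|t|\le\frac{\sigma^2}{\pi\omega^2}+\frac1\omega .$$
The bound in (3.3) now follows from $\|G\|\le\tau(\omega)/2+\|H_G\|$. ∎

Since $\sigma^2\le8s^2$, partial fractions give, for $\omega>0$,
$$\|\omega Z(Z^2+\omega^2)^{-1}\|\le8L(\omega),\qquad\|Z^2(Z^2+\omega^2)^{-1}\|\le9L(\omega). \tag{3.4}$$

### 3.2. The spectrum

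A characteristic stage is a damped Helmholtz problem whose difficulty is measured by $|\mu_j|/\operatorname{Re}\mu_j$. The largest of these numbers has order $s^{2/3}$, by the asymptotics of Hankel zeros near the turning point [22]. Their mean, however, is bounded.

**Proposition 3.3.** *There is an absolute constant $C$ such that*
$$\sum_{j=1}^s\frac{|\mu_j|}{\operatorname{Re}\mu_j}\le Cs .$$

*Proof.* Put $\alpha=s+\frac12$ and $y(z)=\mathcal H(\alpha e^z)$. This entire function satisfies
$$y''=\alpha^2(1-e^{2z})y .$$
By (3.1) and (3.2), $y'(0)/y(0)$ has negative real and imaginary parts.

By conjugate symmetry, it suffices to consider eigenvalues with $\operatorname{Im}\mu\le0$. Each gives a zero $z_*=\log(i\mu/(2\alpha))$ of $y$ with
$$\beta:=\operatorname{Im}z_*\in(0,\pi/2],\qquad\sin\beta=\operatorname{Re}\mu/|\mu| .$$
The zeros with $\beta>\pi/8$ contribute $O(s)$ to the sum. We therefore assume $\beta\le\pi/8$.

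*Location of the zeros.* Write $z_*=\rho e^{i\varphi}$ and $v(r)=y(re^{i\varphi})$. Integrating $(\bar vv')'$ gives
$$0=\overline{v(0)}v'(0)+\int_0^\rho|v'|^2\,dr+\alpha^2e^{2i\varphi}\int_0^\rho\big(1-e^{2re^{i\varphi}}\big)|v|^2\,dr. \tag{3.5}$$
The first term has argument in $(\varphi-\pi,\varphi-\pi/2)$.

For $\zeta=p+iq$ with $p>0$, we have $|\operatorname{Im}(1-e^{-\zeta})|\le|q|e^{-p}$ and $\operatorname{Re}(1-e^{-\zeta})\ge pe^{-p}$. Hence
$$|\arg(1-e^{-\zeta})|\le|\arg\zeta| .$$

Suppose that $\varphi=\pi-\psi$ with $0<\psi\le\pi/4$. The three terms in (3.5) have arguments in $(-\psi,\pi/2-\psi)$, $\{0\}$ and $[-3\psi,-\psi]$, respectively. After multiplication by $e^{3i\psi}$, their sum has positive imaginary part, a contradiction.

Suppose instead that $0<\varphi\le\pi/4$. Writing $1-e^{2z}=-e^{2z}(1-e^{-2z})$ shows that the last term has argument in
$$[-\pi+\varphi,\,-\pi+3\varphi+2\beta]\subset[-\pi,0].$$
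The first term has negative imaginary part, so we again have a contradiction.

Consequently $|\operatorname{Re}z_*|\le\beta$. In particular, $|z_*|\le2\beta$ and $|\mu|\le3\alpha$. Also $2/\operatorname{Re}\mu\le\tau(\operatorname{Im}\mu)\le1$, so $\beta\ge\sin\beta\ge2/(3\alpha)$.

*Number of zeros.* Fix $0<t\le1$. Put $k=t^{-1}+C'\alpha t^{1/2}$, with $C'$ an absolute constant chosen so that $\alpha^2|1-e^{2z}|\le k^2$ for $|z|\le5t$. Let $E=|y(0)|+|y'(0)|/k$. Gronwall's inequality along rays gives $|y|\le Ee^{5kt}$ on that disk.

Cauchy's estimate gives a point $z_0$ with $|z_0|\le1/k\le t$ and $|y(z_0)|\ge E/2$. Apply Jensen's formula on the disk of radius $4t$ about $z_0$. The disk $|z|\le t$ lies within distance $2t$ of $z_0$, so it contains at most
$$1+5kt/\log2\lesssim1+st^{3/2}$$
zeros.

Grouping the zeros dyadically in $\beta$ now gives
$$\sum_{\beta\le\pi/8}\frac1{\sin\beta}\lesssim\sum_{\substack{t=2^{-i}\\ 1/s\lesssim t\le1}}\frac{1+st^{3/2}}t\lesssim s .\qquad∎$$

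## 4. Lower bounds for stage-coupled multigrid

### 4.1. A model problem

Let $d\ge2$ and $\Omega=(\mathbb R/\mathbb Z)^{d-1}\times(0,1)$, with Dirichlet conditions at $x_d=0,1$. Take the $L^2$ inner product for $m$ and the Dirichlet form for $a$. We use multilinear elements on the uniform mesh with $h=1/n$, where $n\ge2$ is a power of two, and we assume $\Delta t\le1$. Constants in this section may depend on $d$.

Write $u_j$ for the values of a vector on the layer $x_d=jh$. On the transverse Fourier mode $\xi=(\xi_1,\dots,\xi_{d-1})$, the operator $\mathrm B$ is a positive multiple of
$$(Z^2+\beta\kappa^2)\frac{u_{j-1}+4u_j+u_{j+1}}6+\kappa^2(2u_j-u_{j-1}-u_{j+1}), \tag{4.1}$$
where
$$\beta=\sum_{i<d}\frac{6(1-\cos\xi_i)}{2+\cos\xi_i}.$$
Call a mode *oscillatory* if $\cos\xi_1\le0$. At least half of the modes are oscillatory, and for them $3\le\beta\le12d$.

In this section, $\|\cdot\|$ denotes either $\|\cdot\|_K$ or $\|\cdot\|_E$. Put $\Gamma=\kappa I$ in the first case and $\Gamma=Z+\kappa I$ in the second. Both squared norms are sums over cells. By (2.2), $|(Z+\kappa)v|^2\asymp|Zv|^2+\kappa^2|v|^2$. Hence the cells between layers $j$ and $j+1$ contribute
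$$\lesssim h^d\big(|\Gamma u_j|^2+|\Gamma u_{j+1}|^2\big) \tag{4.2}$$
to $\|u\|^2$. On oscillatory modes we have $K\ge3\kappa^2M$, so a vector composed of such modes satisfies
$$\|u\|^2\gtrsim h^d\sum_j|\Gamma u_j|^2. \tag{4.3}$$

The next result shows that (4.1) supports many waves that cross order $L$ layers without decaying.

**Proposition 4.1.** *There are $c_1\in(0,\frac13]$ and $L_0\ge1/c_1$, depending only on $d$, with the following property. Let $L\ge L_0$, $\ell=\lfloor c_1L\rfloor$ and $3\le\beta\le12d$. Then there is a real $s\times s$ contraction $Q_\beta$, commuting with $Z$, such that $u_j=Q_\beta^j\psi$ annihilates (4.1) for every $\psi$ and every $j\ge1$. There is also a subspace $\Psi_\beta\subset\mathbb C^s$ of dimension at least $\ell$ such that*
$$|Q_\beta^j\psi|\ge\tfrac12|\psi|,\qquad\psi\in\Psi_\beta,\quad0\le j\le\ell .$$

*Proof.* For $\operatorname{Re}t>0$, define
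$$p(t)=\Big(\frac{3(t^2+\beta)}{t^2+\beta+12}\Big)^{1/2},\qquad q(t)=\frac{1-p(t)}{1+p(t)} .$$
The radicand avoids $(-\infty,0]$, so the principal root has positive real part and $|q|<1$. Direct substitution gives
$$(t^2+\beta)(1+4q+q^2)=6(1-q)^2.$$
Thus the real matrix $Q=Q_\beta=q(Z/\kappa)$ generates solutions of the recurrence. It is a contraction by (2.3).

Let $\mathcal I=[\kappa\sqrt{\beta+4},\kappa\sqrt{\beta+8}]$. For $\omega\in\mathcal I$, the radicand at $t=i\omega/\kappa$ lies in $[-6,-\frac32]$. Hence $q$ extends holomorphically across that point, with a value $q_\omega$ of modulus one. Compactness and the bound $|q|\le1$ give a constant $C_1=C_1(d)$ with
$$|q(w/\kappa)-q_\omega|\le C_1|w-i\omega|/\kappa,\qquad\operatorname{Re}w>0. \tag{4.4}$$

By Lemma 3.1 and Proposition 3.2, there is $c_2=c_2(d)>0$ such that, for $L$ large enough, $\kappa\tau\ge c_2L$ on $\mathcal I$ and $H$ has $N\ge c_2L$ eigenvalues in $\mathcal I$.

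Let $\psi$ be a unit eigenvector of $H$ with eigenvalue $\omega\in\mathcal I$. By (2.2), $(Z-i\omega)\psi$ is a multiple of $g$. By (3.3), after adjusting its phase,
$$\psi=\tau(\omega)^{-1/2}(Z-i\omega)^{-1}g .$$
It follows that
$$Q^\ell\psi-q_\omega^\ell\psi=\tau(\omega)^{-1/2}F(Z)g,\qquad F(w)=\frac{q(w/\kappa)^\ell-q_\omega^\ell}{w-i\omega}.$$
By (4.4), $|F(w)|\le\min\{C_1\ell/\kappa,\ 2/|w-i\omega|\}$. The Paley–Wiener theorem therefore gives $F(w)=\int_0^\infty e^{-wt}\phi(t)\,dt$, with
$$\|\phi\|_{L^2}^2\le\frac1{2\pi}\int_{\mathbb R}\min\{C_1\ell/\kappa,\ 2/|y|\}^2\,dy\le\frac{2C_1\ell}\kappa .$$

For any vector $x$, (2.2) gives $\frac d{dt}|e^{-tZ^*}x|^2=-|g^*e^{-tZ^*}x|^2$. Thus $\int_0^\infty|x^*e^{-tZ}g|^2dt=|x|^2$. The Cauchy–Schwarz inequality now yields $|F(Z)g|\le\|\phi\|_{L^2}$, and so
$$|Q^\ell\psi-q_\omega^\ell\psi|^2\le2C_1c_1/c_2 .$$

Choose $c_1\le\min\{\frac13,c_2/2\}$ so that the right side is at most $1/64$. Then $1-|Q^\ell\psi|^2\le\frac14$ for each of the $N$ orthonormal eigenvectors. The compression of $I-(Q^\ell)^*Q^\ell\ge0$ to their span has trace at most $N/4$. At least $N/2\ge\ell$ of its eigenvalues are therefore at most $\frac12$.

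Let $\Psi_\beta$ be the span of the corresponding eigenvectors. The required inequality holds there for $j=\ell$. It holds for smaller $j$ because $Q$ is a contraction. ∎

Since $L\le1+\kappa\le1+n$, we have $1\le\ell\le n-1$.

### 4.2. Geometric multigrid

Let $P$ be multilinear interpolation from the mesh of size $2h$, and put $\mathrm P=I\otimes P$. An operator has *radius* $r$ if it couples only nodes that are at most $r$ cells apart in each direction. It may couple the stages in any way.

**Definition 4.2.** A *geometric multigrid computation* starts from $f$ and forms new vectors by the following operations:

1. linear combinations of earlier vectors, with arbitrary $s\times s$ coefficient matrices that may depend on the data;
2. linear operators of finite radius that commute with translation by $h$ in the $x_1$ direction;
3. coarse corrections $v\mapsto\mathrm P\,\mathcal G(\mathrm P^Tv)$, where $\mathcal G$ is any map with $\mathcal G(0)=0$.

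Its output is any of these vectors. Its *total radius* $R$ is the sum of the radii of all operations of the second kind.

The stage-coupled Jacobi and additive vertex-patch smoothers of [12] are of the second kind. The definition allows polynomial smoothing, adjoints, Krylov acceleration, and any cycle or exact solver on the coarse levels. For fixed smoothers, $R$ is proportional to the number of sweeps on the finest mesh.

**Theorem 4.3.** *There is $C=C(d)$ with the following property. For each instance of the model problem and either norm, there is a real $u\ne0$ such that every geometric multigrid computation of total radius $R$, applied to $f=\mathrm Bu$, returns a vector $\tilde u$ with*
$$\|u-\tilde u\|^2\ge\Big(1-\frac{C(R+1)}L\Big)\|u\|^2. \tag{4.5}$$

*Proof.* By taking $C\ge L_0$, we may assume $L\ge L_0$. Use the mode $\xi=(\pi,0,\dots,0)$, for which $\beta=12$. Choose $\psi\ne0$ with $|Q_{12}^\ell\psi|\ge|\psi|/2$. Since $Q_{12}$ is real, we may take $\psi$ real. Define
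$$u_j=(-1)^{x_1/h}\,\Gamma^{-1}Q_{12}^j\psi,\qquad1\le j\le n-1 .$$
Then $f$ is supported on layers $1$ and $n-1$, and it changes sign under translation by $h$ in $x_1$.

Operations of the first two kinds preserve this sign change. The restriction stencil $(\frac12,1,\frac12)$ annihilates every vector that has it, so all coarse corrections vanish. Hence $\tilde u$ is supported within $R$ layers of layers $1$ and $n-1$.

On cells not touching this support, $u-\tilde u=u$. By (4.2), the remaining cells contribute $\lesssim(R+1)h^dn^{d-1}|\psi|^2$ to $\|u\|^2$. By (4.3), $\|u\|^2\gtrsim\ell h^dn^{d-1}|\psi|^2$. Since $\ell\asymp L$, this proves (4.5). ∎

### 4.3. Arbitrary local smoothers and grid transfers

The preceding proof uses a symmetry that multicolor smoothers or other interpolations may break. A dimension count shows that breaking it cannot make a V-cycle independent of $s$.

**Definition 4.4.** Fix $r\ge1$. Level $0$ consists of the mesh nodes. Level $k\ge1$ is any set of at most $r2^{-dk}n^d$ points of $\Omega$. A vector on a level assigns an element of $\mathbb C^s$ to each of its points.

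A *local linear computation* starts from $f$ on level $0$. Each new vector on level $k$ is a sum of linear maps applied to earlier vectors on levels $k-1$, $k$ and $k+1$. These maps are independent of $f$ and couple only points at distance at most $r2^kh$. They are otherwise arbitrary. The output $Gf$ is a vector on level $0$.

A V-cycle with a fixed number of local smoothing steps creates a bounded number of vectors on each level.

**Theorem 4.5.** *For the model problem, suppose that a local linear computation creates at most $N\ge1$ vectors on each level, and that $\|I-G\mathrm B\|\le\frac12$ in either norm. Then*
$$N^{d+1}\ge c\,L^d/s,\qquad c=c(d,r)>0 .$$
*In particular, $N\gtrsim s^{(d-1)/(d+1)}$ when $\Delta t=sh$.*

*Proof.* We may assume that $L$ exceeds any fixed constant. Divide the layers into $\lfloor(n-1)/\ell\rfloor$ consecutive slabs of $\ell$ layers, with a possible remainder.

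Let $\mathcal U$ be the following space of vectors, all of which vanish on the remainder. On the $j$th layer of each slab, the coefficient of each oscillatory mode is $\Gamma^{-1}Q_\beta^j\psi$, and the other modes vanish. Here $\psi\in\Psi_\beta$ is chosen independently for each slab and mode. Then
$$\dim\mathcal U\ge\frac{n-1}{2\ell}\cdot\frac{n^{d-1}}2\cdot\ell\ge\frac{n^d}8 .$$

For $u\in\mathcal U$, the vector $\mathrm Bu$ is supported on layers adjacent to slab boundaries. Within each slab, the numbers $|\Gamma u_j|^2$ differ by at most a factor of four. By (4.2) and (4.3), inequality (4.5) holds, with a possibly larger $C$, for every $\tilde u$ supported within $R$ layers of these boundaries. Thus there is $R_0\asymp L$ such that
$$\|u-\tilde u\|>\tfrac12\|u\| \tag{4.6}$$
whenever $0\ne u\in\mathcal U$ and $\tilde u$ is supported within distance $R_0h$ of the support of $\mathrm Bu$.

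Let $k$ be the largest integer with $Nr2^k\le R_0$. If $k<1$, then $N\gtrsim L$ and the result follows. Suppose that $k\ge1$.

Requiring every vector created on level $k$ to vanish imposes at most $Nsr2^{-dk}n^d$ linear conditions on $f$. Under these conditions, the output depends only on the levels below $k$. Each vector created on level $i$ enlarges the union of the supports by a distance of at most $r2^ih$. Hence $Gf$ is supported within distance
$$Nr(1+2+\dots+2^{k-1})h\le R_0h$$
of the support of $f$.

By (4.6) and the hypothesis on $G$, no $f=\mathrm Bu$ with $0\ne u\in\mathcal U$ satisfies all these conditions. Therefore $Nsr2^{-dk}\ge\frac18$. Since $2^{-k}<2Nr/R_0$, we obtain $N^{d+1}\gtrsim L^d/s$. ∎

## 5. Methods that attain the bound

### 5.1. A monolithic two-grid method

We return to general meshes. Let $P$ be a prolongation of full column rank and $D$ a positive diagonal matrix. Put
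$$K_c=P^TKP,\qquad D_c=P^TDP,\qquad\Pi=PK_c^{-1}P^TK .$$

**Assumption T.** There are fixed constants $C_0,C_1\ge1$ such that, with $\lambda=C_0\kappa^2$,
$$K\le\lambda M,\qquad K\le\lambda D,\qquad\pm(D-M)\le C_1K/\lambda,$$
$$\lambda\|(I-\Pi)v\|_D^2\le C_1\|(I-\Pi)v\|_K^2\quad\text{for all }v .$$

These are the inverse inequality, the mass lumping estimate, and the approximation property. They hold, with $D$ the lumped mass matrix, for linear or multilinear elements on nested quasi-uniform meshes of sizes $h$ and $2h$ under full elliptic regularity [9]. In particular, they hold for the model problem.

We apply a two-grid cycle to a slightly damped wave equation. For an integer $\nu\ge1$, put $\eta=(2\nu/\lambda)^{1/2}$ and
$$\tilde{\mathrm B}=Z^2\otimes D+(I+\eta Z)\otimes K,\qquad\mathrm W=\big(Z^2+\lambda(I+\eta Z)\big)\otimes D .$$
The smoother $\mathrm W$ is pointwise in space and couples all stages. With $\mathrm P=I\otimes P$, the iteration matrix and the associated preconditioner are
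$$\mathrm T=\big(I-\mathrm P(\mathrm P^T\tilde{\mathrm B}\mathrm P)^{-1}\mathrm P^T\tilde{\mathrm B}\big)(I-\mathrm W^{-1}\tilde{\mathrm B})^\nu,\qquad\mathrm C=(I-\mathrm T)\tilde{\mathrm B}^{-1}.$$
These are matrix-valued rational functions of $Z$, so they are monolithic in the sense of [12].

**Theorem 5.1.** *Under Assumption T, there is $\nu$, depending only on $C_1$, such that*
$$\|\mathrm{CB}\|_K\lesssim1,\qquad\|(\mathrm{CB})^{-1}\|_K\lesssim L .$$
*Consequently, (2.1) can be solved to relative error $\varepsilon$ in $\|\cdot\|_K$ by $O(L\log(1/\varepsilon))$ Chebyshev steps on the preconditioned normal equations. Each step uses a bounded number of matrix products, smoothing sweeps and exact coarse solves.*

*Proof.* Replace $Z$ by a scalar $w$. For $x>0$, the polynomial $w^2+x(1+\eta w)$ has no zero with $\operatorname{Re}w\ge0$. The symbols of $\mathrm T$ and $\tilde{\mathrm B}^{-1}\mathrm B$ thus have no poles there, and they have finite limits at infinity. By (2.3) and continuity, it suffices to bound them at $w=iy$ with $y\ne0$.

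*Scalar estimates.* Put
$$\zeta=\frac{w^2}{1+\eta w},\qquad\vartheta=\frac{\eta|y|}{|1+i\eta y|}.$$
Then $\tilde{\mathrm B}(w)=(1+\eta w)(K+\zeta D)$, and $\vartheta$ is the sine of the angle between $\zeta$ and the negative real axis. For $0\le x\le\lambda$,
$$\operatorname{Re}\zeta\ge-\frac{\lambda}{2\nu},\qquad|x+\zeta|\ge\frac\vartheta2(x+|\zeta|),\qquad\frac{\sqrt x\,|\zeta|}{|x+\zeta|}\le3\sqrt\lambda . \tag{5.1}$$
The first inequality follows from $\operatorname{Re}\zeta\ge-\eta^{-2}$, and the second from the law of cosines. The second bounds the last quotient by $\vartheta^{-1}\min\{|\zeta|^{1/2},2\sqrt x\}$. This is at most $\sqrt2/\eta$ if $\eta|y|\le1$, and at most $2\sqrt{2\lambda}$ otherwise, which proves the third.

*The damped two-grid method.* Put $S=I-D^{-1}K/\lambda$. The symbol of the smoother is $\frac\lambda{\lambda+\zeta}S$, and (5.1) gives $|\lambda/(\lambda+\zeta)|^\nu\le2$.

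The approximation property implies $\|(I-\Pi)v\|_K^2\le(C_1/\lambda)\|Kv\|_{D^{-1}}^2$. Since $t(1-t)^{2\nu}\le1/(2\nu)$ on $[0,1]$, it follows that
$$\|(I-\Pi)S^\nu\|_K\le\big(C_1/(2\nu)\big)^{1/2}.$$

Let $\Pi_\zeta$ be the coarse projection for $K+\zeta D$. Then $I-\Pi_\zeta=(I-\Pi_\zeta)(I-\Pi)$. For $e$ in the range of $I-\Pi$, we have $P^TKe=0$, and so
$$\Pi_\zeta e=\zeta P(K_c+\zeta D_c)^{-1}P^TDe .$$
The eigenvalues of $D_c^{-1}K_c$ lie in $(0,\lambda]$. By (5.1),
$$\|\Pi_\zeta e\|_K\le3\sqrt\lambda\,\|e\|_D\le3\sqrt{C_1}\,\|e\|_K .$$
Combining these bounds gives
$$\|\mathrm T\|_K\le2(1+3\sqrt{C_1})\big(C_1/(2\nu)\big)^{1/2}.$$
We fix $\nu$ so that the right side is at most $\frac12$.

*Removing the damping.* We have
$$\tilde{\mathrm B}-\mathrm B=Z^2\otimes(D-M)+\eta Z\otimes K .$$
By (5.1), the symbol of $\tilde{\mathrm B}^{-1}(\tilde{\mathrm B}-\mathrm B)$ has $K$-norm at most
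$$\sup_{0<x\le\lambda}\frac x{|x+\zeta|}\Big(\frac{C_1|\zeta|}\lambda+\vartheta\Big)\le3C_1+2 .$$
Hence $\|\tilde{\mathrm B}^{-1}\mathrm B\|_K\le3C_1+3$.

For the reverse bound, note that $(I\otimes K^{1/2})\mathrm B^{-1}(Z^k\otimes K^{1/2})$ is unitarily equivalent to the direct sum of the matrices $\omega^2Z^k(Z^2+\omega^2)^{-1}$. Here $\omega^2\le\lambda$ runs over the eigenvalues of $M^{-1}K$. The function $\omega L(\omega)$ is increasing, so (3.4) with $k=1,2$ gives
$$\|\mathrm B^{-1}(\tilde{\mathrm B}-\mathrm B)\|_K\le\big(9C_1+8\sqrt{2\nu}\big)L(\sqrt\lambda)\lesssim L .$$
Since $\|\mathrm T\|_K\le\frac12$, both operator bounds follow.

*The iteration.* By Assumption T and the splitting $v=(I-\Pi)v+\Pi v$, the operator $N_0=\lambda^{-1}D^{-1}+PK_c^{-1}P^T$ satisfies $C_1^{-1}K^{-1}\le N_0\le2K^{-1}$. The normal matrix $(\mathrm{CB})^*(I\otimes K)\mathrm{CB}$, preconditioned by $I\otimes N_0$, therefore has condition number $O(L^2)$. The Chebyshev estimate completes the proof. ∎

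On the model problem, this iteration satisfies Definition 4.2. Theorems 4.3 and 5.1 thus determine the optimal count.

**Corollary 5.2.** *For the model problem, let $R_*$ be the least total radius with which geometric multigrid computations can halve the error in $\|\cdot\|_K$ for every right-hand side. Then, with constants depending only on $d$,*
$$1+R_*\asymp1+\min\Big\{\frac{\Delta t}h,\ \frac{s^2h}{\Delta t}\Big\}.$$

### 5.2. V-cycles

The worst-case order $s$ can also be attained without exact coarse solves. Define
$$\mathrm X=Z^*Z\otimes M+I\otimes K,\qquad\mathrm Y=ZZ^*\otimes M+I\otimes K .$$
Let $\omega_{\max}^2$ be the largest eigenvalue of $M^{-1}K$, and put $L_*=1+\min\{\omega_{\max},s\}$.

**Proposition 5.3.** *For any symmetric positive definite $M$ and $K$,*
$$(17L_*)^{-2}\,\mathrm X\le\mathrm B^*\mathrm Y^{-1}\mathrm B\le4\mathrm X . \tag{5.2}$$
*Under Assumption V, relative error $\varepsilon$ in $\|\cdot\|_E$ is reached in $O(L_*\log(1/\varepsilon))$ iterations, each using two V-cycles per stage.*

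*Proof.* By simultaneous diagonalization, it suffices to take $M=1$ and $K=\omega^2$. Since $Z+Z^*\ge0$,
$$\mathrm X\le(Z+\omega)^*(Z+\omega)\le2\mathrm X,\qquad\mathrm Y\le(Z+\omega)(Z+\omega)^*\le2\mathrm Y .$$
The matrix $(Z^2+\omega^2)(Z+\omega)^{-2}$ is a contraction by (2.3). Its inverse is $I+2\omega Z(Z^2+\omega^2)^{-1}$, which has norm at most $17L(\omega)\le17L_*$ by (3.4). This proves (5.2).

Orthogonal changes of the stage basis make $\mathrm X$ and $\mathrm Y$ block diagonal, with blocks $tM+K$ and $t>0$. Replace the inverses of these blocks by $N_t$. The preconditioned normal equations then have condition number $O(L_*^2)$, and the Chebyshev estimate applies. ∎

The V-cycles for different stages can be run together as one stage-coupled cycle. On the model problem $\omega_{\max}\asymp\kappa$, so this count matches Theorem 4.3 whenever $\kappa\lesssim s$.

## 6. Sweeping through the characteristic stages

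At $\kappa=s$, a method covered by Theorem 4.3 makes at least order $s$ sweeps. If each sweep updates all the stages, its cost is at least that of order $s^2$ single-stage sweeps. Proposition 3.3 allows us to avoid nearly a factor of $s$ by updating one stage at a time.

Choose a unitary stage basis in which $Z$ is lower triangular. Then $\mathrm B$ is block lower triangular, with the characteristic matrices $\mu_j^2M+K$ on its diagonal. We solve (2.1) by forward substitution, treating the diagonal blocks iteratively.

**Theorem 6.1.** *Let $M$ and $K$ be symmetric positive definite, and suppose that Assumption V holds. Then (2.1) can be solved to relative error $\varepsilon$ in $\|\cdot\|_E$ with*
$$O\big(s\log(s/\varepsilon)\big)$$
*single-stage V-cycles and products with $M$ and $K$. The constant depends only on $\delta$. The basis changes and substitutions take a further $O(s^2\dim V_h)$ arithmetic operations.*

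*Proof.* Put $G_j=|\mu_j|^2M+K$. For $x\ge0$,
$$\frac{\operatorname{Re}\mu_j}{|\mu_j|}\le\frac{|\mu_j^2+x|}{|\mu_j|^2+x}\le1 . \tag{6.1}$$
With $N=N_{|\mu_j|^2}$, consider the normal matrix $(\mu_j^2M+K)^*N(\mu_j^2M+K)$, preconditioned by $N$. Its condition number is $O\big((|\mu_j|/\operatorname{Re}\mu_j)^2\big)$. Block $j$ can therefore be solved to relative error $\varepsilon'\le\frac12$ in the $G_j$-norm with
$$O\Big(\frac{|\mu_j|}{\operatorname{Re}\mu_j}\log\frac1{\varepsilon'}\Big)$$
V-cycles. By Proposition 3.3, the total over all blocks is $O(s\log(1/\varepsilon'))$.

It remains to choose $\varepsilon'$. Let $\tilde u_j$ be the computed block. Let $\tilde u_j+e_j$ be the exact solution of block equation $j$, with the previously computed blocks on its right side. Then $\|e_j\|_{G_j}\le2\varepsilon'\|\tilde u_j\|_{G_j}$.

The residual $f-\mathrm B\tilde u$ has blocks $(\mu_j^2M+K)e_j$. By (6.1), their $G_j^{-1}$-norms are at most $\|e_j\|_{G_j}$. Proposition 3.2 gives $\|Z^{-1}\|\le1$ and $|\mu_j|\le\sigma^2$. Hence
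$$\mathrm X,\mathrm Y\ge I\otimes(M+K),\qquad G_j\le\sigma^4(M+K).$$
Together with (5.2), these inequalities give
$$\|u-\tilde u\|_E\le17(1+s)\|f-\mathrm B\tilde u\|_{\mathrm Y^{-1}}\le34(1+s)\sigma^4\varepsilon'\,\|\tilde u\|_E .$$
Taking $\varepsilon'=\varepsilon/\big(68(1+s)\sigma^4\big)$ yields $\|u-\tilde u\|_E\le\varepsilon\|u\|_E$, with $\log(1/\varepsilon')\lesssim\log(s/\varepsilon)$. ∎

For $\varepsilon\le1/s$, the number of cycles is within a constant factor of that used to solve $s$ real single-stage problems to the same tolerance. The additional arithmetic is comparable to one multiplication by a dense Butcher matrix. With damped Jacobi V-cycles on the model problem, the sweep itself satisfies Definition 4.2. Theorem 4.3 then shows that, at $\kappa=s$, its cycle count is optimal in that class up to the logarithm.

**Remark 6.2.** The block solvers above could instead be applied simultaneously in the eigenvector basis of $Z$. This gives a monolithic iteration whose spectral radius is at most $\frac12$ after $O(\max_j|\mu_j|/\operatorname{Re}\mu_j)=O(s^{2/3})$ stage-coupled cycles. By Theorem 4.3, on the model problem with $\kappa=s$ it nevertheless needs at least order $s$ cycles to halve the error. For wave problems, then, the nonnormality noted in [12] changes the order of the iteration count.

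Proposition 3.3 concerns only the Butcher matrix, so the sweep also applies to first-order dissipative problems.

**Proposition 6.3.** *Let $M$ be symmetric positive definite, and let $J$ be real with $J+J^T\ge0$. Suppose that for every $t>0$ an operator $N_t$ satisfies $\|I-N_t(tM+J)\|_M\le\delta<1$. Then the Gauss–Legendre stage system with matrix $Z\otimes M+I\otimes J$ can be solved to relative error $\varepsilon$ in the $(I\otimes M)$-norm with $O(s\log(s/\varepsilon))$ applications of $N_t$, $J$, their adjoints, and $M^{\pm1}$, besides the basis changes and substitutions.*

*Proof.* Work in the $M$ inner product, in which $G=M^{-1}J$ satisfies $G+G^*\ge0$. By (2.3), $(|\mu|+G)^{-1}(\mu+G)$ has norm at most $\sqrt2$, and its inverse has norm at most $1+2|\mu|/\operatorname{Re}\mu$. Thus $N_{|\mu|}(\mu M+J)$ has condition number $O(|\mu|/\operatorname{Re}\mu)$. As before, Chebyshev iteration on the normal equations solves all the diagonal blocks to tolerance $\varepsilon'$ with $O(s\log(1/\varepsilon'))$ applications.

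Define $e=(e_j)$ as in the preceding proof, so that $\|e\|\le2\varepsilon'\|\tilde u\|$. Let $\Lambda$ be the diagonal of the triangular form of $Z$. Suppressing Kronecker factors, we have $(Z+G)(u-\tilde u)=(\Lambda+G)e$. Hence
$$u-\tilde u=e-(Z+G)^{-1}(Z-\Lambda)e .$$
Apply (2.3) to $F(w)=(Z+w)^{-1}$. By (3.3), $\|(Z+G)^{-1}\|\le1$. Therefore $\|u-\tilde u\|\le2(1+2\sigma^2)\varepsilon'\|\tilde u\|$, and it suffices to take $\varepsilon'=\varepsilon/(4+8\sigma^2)$. ∎

## 7. Conclusions

For Gauss–Legendre time stepping of the model wave problem, the best geometric multigrid method with translation-invariant local smoothing needs order $1+\min\{\Delta t/h,\ s^2h/\Delta t\}$ sweeps. The independence of the stage count observed for diffusion therefore fails for waves. Changing the local smoothers or grid transfers of a linear V-cycle cannot restore it. The stage system can nevertheless be solved with logarithmically many real V-cycles per stage, because the characteristic stages are easy on average and can be reached through a unitary basis.

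Several questions remain. The exponent in Theorem 4.5 is not known to be sharp, and that theorem does not cover data-dependent Krylov coefficients. Since it counts visits to each level, it also gives no comparable bound on the number of W-cycles. The method of Theorem 5.1 uses an exact coarse solve, and we have not shown that a recursive version keeps its bound at linear cost per iteration when $\Delta t\gg sh$. Finally, the proofs use the rank-one identity (2.2) and a stage-independent stiffness matrix. Radau methods and nonlinear problems, such as those in [17], need further ideas.
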